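# Sharp Margin Bounds for the Bregman Proximal Point Algorithm and Mirror Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ju, Fang and Zhao (2021) proved that the Bregman proximal point algorithm (BPPA) attains a $1/\sqrt\kappa$ fraction of the maximum margin on separable data, where $\kappa$ is the condition number of its distance-generating function. We show that the optimal fraction is exactly $2/(1+\sqrt\kappa)$, for every $\kappa\ge1$. We prove this under a weaker, radial hypothesis. It admits $\kappa=1$ in every norm, whereas the original hypothesis forces $\kappa\ge d$ for $\ell_1$ and $\ell_\infty$ on $\mathbb R^d$. With $n$ samples and a constant stepsize, the relative error after $t$ steps is at most $(1+o(1))\log n/\log t$, and the leading constant is optimal as $n$ grows. Mirror descent attains the same fraction. For strongly convex squared norms, its last iterate with normalized stepsizes maximizes the margin at rate $O(\log n/t)$.

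## 1 Introduction

When many classifiers fit the training data, the optimization method decides which one is learned. On linearly separable data, gradient descent selects the Euclidean maximum margin direction (Soudry et al., 2018), and steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018). The Bregman proximal point algorithm (Eckstein, 1993; Kiwiel, 1997) instead takes its geometry from a distance-generating function (DGF) $w$, through the update
$$\theta_{t+1}\in\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\frac1{2\eta_t}D_w(\theta,\theta_t).$$
Here $\mathcal L$ is the training loss and $D_w$ is the Bregman divergence of $w$.

Li et al. (2021) gave a margin guarantee in an arbitrary norm. If $w$ is $\mu$-strongly convex and $L$-smooth in that norm, and $\kappa=L/\mu$, then BPPA and mirror descent (MD) attain at least $1/\sqrt\kappa$ times the maximum margin. Their examples leave a factor of two undetermined, and their constant stepsize iteration bound for BPPA is exponential in $1/\epsilon^2$.

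> **Q1:** What fraction of the maximum margin does BPPA guarantee, and how fast is it reached?

Later work identified the limiting direction for DGFs with additional structure. Sun et al. (2022, 2023) treated MD with homogeneous potentials. Pesme et al. (2024) treated mirror flow when the rescaled sublevel sets of $w$ have a nondegenerate limit, and Jacobs and Montúfar (2026) studied homogeneous networks. These results do not settle Q1, because under the hypothesis of Li et al. a limiting direction need not exist (Section 5).

That hypothesis has its own limitation. As Wang et al. (2023) remark, it confines the geometry to be essentially Euclidean. In $\ell_1$, it cannot certify more than a $1/\sqrt d$ fraction through the bound of Li et al., whichever DGF is used.

> **Q2:** Is there a weaker hypothesis that gives the optimal guarantee and is informative in every norm?

We answer both questions, with the following contributions.

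First, we introduce a radial condition that constrains only the changes in $\|\theta\|$ and $\|\nabla w(\theta)\|_*$. Under it, BPPA attains the fraction $2/(1+\sqrt\kappa)$ up to relative error $\epsilon$ within $O(n^{1/\epsilon}\epsilon^{-1}\log n)$ constant-size steps. Under the original hypothesis, we also improve the loss bound from $O(\log^2t/t)$ to $O(1/t)$.

Second, we show that the fraction is optimal for every $\kappa$, and that the exponent $\log n/\epsilon$ is asymptotically optimal. Both statements hold already for a quadratic DGF in dimension three.

Third, we extend the optimal fraction to MD. With varying stepsizes, the bounds $O(\epsilon^{-8})$ for BPPA and $O(\epsilon^{-4})$ for MD of Li et al. become $O(\epsilon^{-1})$ and $\tilde O(\epsilon^{-2})$, for a larger target margin.

Finally, we extend the $O(\log n/t)$ last-iterate margin rate of Ji and Telgarsky (2021) from gradient descent to MD with any strongly convex squared norm.

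Section 2 gives the setup. Sections 3 and 4 treat BPPA and MD, Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|_*$ for the dual norm and $w^*$ for the convex conjugate. The Lambert function $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$. It satisfies $W(x)\le\log(1+x)$, and $W(x)\sim\log x$ as $x\to\infty$.

## 2 Problem Setup

Let $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ be linearly separable, put $z_i=y_ix_i$, and fix any norm $\|\cdot\|$. Define
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^ne^{-\langle z_i,\theta\rangle},\qquad m(\theta)=\min_i\langle z_i,\theta\rangle,\qquad \gamma=\max_{\|u\|\le1}m(u)>0.$$
Let $u_\star$ attain the maximum margin $\gamma$. For $t\ge1$, the margin of the iterate $\theta_t$ is $\gamma_t=m(\theta_t)/\|\theta_t\|$.

A DGF is a convex function $w:\mathbb R^d\to\mathbb R$ with $w(0)=0$ and $0\in\partial w(0)$. For differentiable $w$ this normalization is free, since subtracting an affine function does not change $D_w$. We call $(\theta,\xi)$ a *pair* if $\xi\in\partial w(\theta)$.

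BPPA starts at $(\theta_0,\xi_0)=(0,0)$ and sets
$$\begin{aligned}\theta_{t+1}&\in\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\frac1{2\eta_t}\big(w(\theta)-w(\theta_t)-\langle\xi_t,\theta-\theta_t\rangle\big),\\ \xi_{t+1}&=\xi_t-2\eta_t\nabla\mathcal L(\theta_{t+1}).\end{aligned}\tag{1}$$
By optimality, $(\theta_{t+1},\xi_{t+1})$ is a pair. For differentiable $w$, this is the usual algorithm. The hypothesis of Li et al. (2021) is the following.

**Condition 1.** The function $w$ is differentiable, and for all $\theta,\theta'$,
$$\frac\mu2\|\theta-\theta'\|^2\le w(\theta)-w(\theta')-\langle\nabla w(\theta'),\theta-\theta'\rangle\le\frac L2\|\theta-\theta'\|^2.$$

We replace norms of differences by differences of norms.

**Condition 2 (Radial Conditioning).** For all pairs $(\theta,\xi)$ and $(\theta',\xi')$:

(a) $\langle\xi-\xi',\theta-\theta'\rangle\ge\mu\,(\|\theta\|-\|\theta'\|)^2$;

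(b) $\langle\xi-\xi',\theta-\theta'\rangle\ge L^{-1}(\|\xi\|_*-\|\xi'\|_*)^2$.

Throughout, $\mu,L>0$ and
$$\kappa=\frac L\mu,\qquad c_\kappa=\frac2{1+\sqrt\kappa}.$$
Comparison with the pair $(0,0)$ gives $\mu\|\theta\|\le\|\xi\|_*\le L\|\theta\|$, so $\kappa\ge1$. Integrating (a) along rays gives $w\ge\frac\mu2\|\cdot\|^2$, so the minimum in (1) is attained. Our results hold for every choice of minimizer.

**Proposition 1.**

(1) Condition 1 implies Condition 2 with the same constants.

(2) Let $\phi\in C^2[0,\infty)$ satisfy $\phi(0)=\phi'(0)=0$ and $\mu\le\phi''\le L$. Then $w=\phi(\|\cdot\|)$ satisfies Condition 2. In particular, $\frac12\|\cdot\|^2$ satisfies it with $\mu=L=1$ for every norm.

(3) For the $\ell_p$ norm, $1\le p\le\infty$, Condition 1 forces $\kappa\ge d^{|1-2/p|}$.

Thus Condition 2 requires neither homogeneity, differentiability nor strict convexity.

## 3 Algorithmic Regularization of BPPA

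Our main result strengthens the constant stepsize theorem of Li et al. (2021) in its hypothesis, its constant and its rates.

**Theorem 1 (Constant Stepsize BPPA).** Assume Condition 2. Let $\eta_t=\eta>0$ and $\rho=2\gamma^2\eta/L$. The following hold for $t\ge1$.

(1) The loss satisfies $\mathcal L(\theta_t)\le W(\rho t)/(\rho t)$. Under Condition 1, it also satisfies
$$\mathcal L(\theta_t)\le\frac{1+\log(1+\rho)}{\rho t}.$$

(2) Whenever $W(\rho t)\ge\log n$,
$$\gamma_t\ge\Big(1-\frac{\log n}{W(\rho t)}\Big)\frac{2}{1+\sqrt\kappa}\,\gamma.\tag{2}$$
Hence $\liminf_t\gamma_t\ge c_\kappa\gamma$. For $\epsilon\in(0,1]$, we have $\gamma_t\ge(1-\epsilon)c_\kappa\gamma$ as soon as
$$t\ge\frac{L\,n^{1/\epsilon}\log n}{2\gamma^2\eta\,\epsilon}.$$

We have $c_\kappa>1/\sqrt\kappa$ for all $\kappa>1$. The threshold of Li et al. contains the factor $\exp\big(\sqrt\kappa\max_i\|x_i\|_*^2/(\gamma^2\epsilon^2)\big)$. In ours the exponent is linear in $1/\epsilon$, and it does not involve $\kappa$, $\gamma$ or the data radius.

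Taking $w=\frac12\|\cdot\|^2$ gives margin maximization in every norm, including the $\ell_1$, $\ell_\infty$, nuclear and spectral norms. A short additional argument covers higher powers.

**Corollary 1.** Let $w=\frac1p\|\cdot\|^p$ with $p\ge2$, and let $\eta_t=\eta$. For $\epsilon\in(0,1]$, BPPA satisfies $\gamma_t\ge(1-\epsilon)\gamma$ for all $t\ge1$ with
$$t\ge\frac{n^{1/\epsilon}}{2\gamma^p\eta}\Big(\frac{\log n}\epsilon\Big)^{p-1}.$$
If $u_\star$ is unique, then $\theta_t/\|\theta_t\|\to u_\star$.

The next result shows that both terms of (2) are sharp.

**Theorem 2 (Tightness of the Fraction and the Rate).** For every $\kappa\ge1$ and $n\ge2$, there are a norm on $\mathbb R^3$ and $n$ separable samples with the following properties. The DGF $w=\frac12\|\cdot\|_2^2$ satisfies Condition 1 with $L/\mu=\kappa$, and for every constant stepsize, BPPA satisfies
$$\gamma_t=\Big(1-\frac{r_n+o(1)}{\log t}\Big)c_\kappa\gamma\quad\text{as }t\to\infty,\qquad r_n=\frac{\log\big((n-1)/\log n\big)}{1+1/\log n}>0.$$

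Here $r_n=\log n-O(\log\log n)$. On these instances, relative accuracy $\epsilon$ is permanently reached only after $\exp((r_n+o(1))/\epsilon)$ steps, as $\epsilon\to0$.

Stepsizes normalized by the loss give polynomial bounds.

**Theorem 3 (Varying Stepsize BPPA).** Assume Condition 2, and let $\eta_t=\beta_t/\mathcal L(\theta_t)$ with $0<\beta_t\le\bar\beta$. Put
$$G_t=\frac{W(2\bar\beta\gamma^2/L)}{\bar\beta}\sum_{s<t}\beta_s.$$
Then $\mathcal L(\theta_t)\le e^{-G_t}$. Whenever $G_t\ge\log n$, we have $\gamma_t\ge(1-\log n/G_t)\,c_\kappa\gamma$.

For $\beta_t=(t+1)^{-1/2}$, where Li et al. obtain $O(\epsilon^{-8})$ iterations, this gives $O(\epsilon^{-2}\log^2n)$. Constant $\beta_t$ gives $O(\epsilon^{-1}\log n)$.

At the price of a constant factor, part (b) of Condition 2 can be replaced by a growth bound along a single ray.

**Theorem 4 (BPPA without Smoothness).** Assume Condition 2(a), and that $w(ru_\star)\le Lr^2/2$ for all $r\ge0$. Let $\eta_t=\eta$ and $\rho=2\gamma^2\eta/L$. Whenever $W(\rho t/2)\ge\log n$,
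$$\gamma_t\ge\Big(1-\frac{\log n}{W(\rho t/2)}\Big)\frac{\gamma}{\sqrt{2\kappa}}.$$

For example, this applies in every norm to $w=\frac12\|\cdot\|^2+h$, where $h$ is any convex function with $0\le h\le\frac{\kappa-1}2\|\cdot\|^2$.

## 4 Algorithmic Regularization of Mirror Descent

MD starts at $(\theta_0,\xi_0)=(0,0)$ and sets
$$\xi_{t+1}=\xi_t-2\eta_t\nabla\mathcal L(\theta_t),\qquad\theta_{t+1}=\nabla w^*(\xi_{t+1}).$$
To control explicit steps, we assume in this section that $w$ is $\sigma$-strongly convex in some norm $\|\cdot\|_\circ$, possibly different from $\|\cdot\|$. This is automatic under Condition 1. Put
$$D=\max_i\|x_i\|_{\circ,*},\qquad B=D^2/\sigma.$$
The constant $B$ affects the stepsizes and rates, but not the limiting fraction.

**Theorem 5 (Constant Stepsize MD).** Assume Condition 2. Let $\eta_t=\eta\le1/(2B)$ and $\rho=2\gamma^2\eta/L$.

(1) For $t\ge1$, we have $\mathcal L(\theta_t)\le e^2W(\rho t)/(\rho t)$.

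(2) Whenever $W(\rho t)\ge2+\log n$,
$$\gamma_t\ge\Big(1-\frac{2+\log n}{W(\rho t)}\Big)c_\kappa\gamma.$$

The fraction $c_\kappa$ cannot be increased for any $\kappa$, even under Condition 1.

**Theorem 6 (Varying Stepsize MD).** Assume Condition 2, and let $\eta_t=\beta_t/(2B\mathcal L(\theta_t))$ with $\beta_t\in(0,1]$.

(1) We have $\gamma_t\ge(1-\epsilon_t)c_\kappa\gamma$ whenever
$$\epsilon_t:=\frac{LB}{\gamma^2}\cdot\frac{\log n+\frac12\sum_{s<t}\beta_s^2}{\sum_{s<t}\beta_s}\le1.$$

(2) If $w=\frac12\|\cdot\|^2$ and $\beta_t=1$, then for all $t\ge2$,
$$\gamma_t\ge\gamma-\frac{B(\log n+1/2)}{\gamma\,(t-1)}.$$

With $\beta_t=(t+1)^{-1/2}$, part (1) gives $\epsilon_t=O(\log(nt)/\sqrt t)$.

For $\ell_p$ with $1<p\le2$, part (2) applies with $\sigma=p-1$. At $p=2$ it recovers the rate of Ji and Telgarsky (2021). For these norms, Wang et al. (2023) obtain rates of order $1/t$ for weighted averages of MD iterates, and faster rates for accelerated algorithms. For the last iterate and potentials of degree two, Yang et al. (2026) obtain a margin gap $\tilde O(t^{-(1-a)/2})$, using gradient-normalized steps of size $t^{-a}$ with $0<a<1$. Part (2) gives order $1/t$ without averaging or momentum.

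**Inexact Implementation of BPPA.** Under Condition 2, an explicit method nearly matches the rate of Theorem 3. Put $\Gamma=-\log\mathcal L$. Given $\alpha_t>0$ and an integer $k_t\ge1$, start from $\vartheta^0=\theta_t$ and compute
$$\zeta^j=\xi_t+\alpha_t\nabla\Gamma(\vartheta^{j-1}),\qquad\vartheta^j=\nabla w^*(\zeta^j),\qquad j=1,\dots,k_t.\tag{3}$$
Then set $(\theta_{t+1},\xi_{t+1})=(\vartheta^{k_t},\zeta^{k_t})$. The case $k_t=1$ is an MD step, and a fixed point of (3) is a BPPA step.

**Proposition 2.** Assume Condition 2, and take $\alpha_t=1/(2B)$ and $k_t=\lceil\log_2(t+2)\rceil$. For $\epsilon\in(0,1]$, we have $\gamma_t\ge(1-\epsilon)c_\kappa\gamma$ once
$$t\ge\frac{LB(2\log n+1)}{\gamma^2\epsilon}.$$

The total cost is $\tilde O(1/\epsilon)$ evaluations of $\nabla\Gamma$ and $\nabla w^*$.

## 5 Two Examples

### 5.1 The Euclidean Norm

The fraction $c_\kappa$ is optimal over all norms, but a particular norm may allow more. Under Condition 1 in $\ell_2$, Theorem 2.1.12 of Nesterov (2004) states that
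$$\langle\xi-\xi',\theta-\theta'\rangle\ge\frac{\mu L\|\theta-\theta'\|_2^2+\|\xi-\xi'\|_2^2}{\mu+L}.$$
In the notation of Lemma 3 below, the arithmetic-geometric mean inequality gives $e_s\ge\frac{2\sqrt\kappa}{1+\kappa}\gamma\|\theta_{s+1}-\theta_s\|_2$. Summing shows that (6), and hence (2), holds with the Kantorovich constant $2\sqrt\kappa/(1+\kappa)$ in place of $c_\kappa$.

This constant is attained by $w(\theta)=\frac12\theta^\top\mathrm{diag}(\mu,L)\theta$ and the single sample $z=(\sqrt\mu,\sqrt L)$, for which every iterate is proportional to $(1/\sqrt\mu,1/\sqrt L)$.

### 5.2 A Margin without a Limit

On $\mathbb R^2$, let
$$w^*(a,b)=\tfrac12(a^2+b^2)+\delta\,ab\,\sin\log(1+a^2+b^2).$$
The perturbation has bounded Hessian. For small $\delta>0$, the function $w$ therefore satisfies Condition 1 in $\ell_2$, with $\kappa$ arbitrarily close to one.

For the single sample $z=(1,0)$, constant stepsize BPPA gives
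$$\xi_t=(S_t,0),\qquad\theta_t=S_t\big(1,\ \delta\sin\log(1+S_t^2)\big),$$
where $0<S_{t+1}-S_t\le2\eta$. Since $\mathcal L(\theta_t)=e^{-S_t}\to0$, we have $S_t\to\infty$. Thus $\limsup\gamma_t=1$ and $\liminf\gamma_t=(1+\delta^2)^{-1/2}$. The lower limit in Theorem 1 cannot be replaced by a limit.

## 6 Conclusion and Future Direction

For the exponential loss and initialization at the origin, the worst-case fraction of the maximum margin attained by BPPA and MD is $2/(1+\sqrt\kappa)$. It is governed by the radial conditioning of the DGF. Two questions remain. The constant in Theorem 4 is within a factor $2\sqrt2$ of optimal by Theorem 2, but we have not determined its best value. We also do not know whether plain MD approaches $c_\kappa\gamma$ at rate $O(1/t)$ for general DGFs.

## Appendix A. Tools from Convex Analysis

We use the standard fact that a closed convex function is $\sigma$-strongly convex in a norm if and only if its conjugate is $1/\sigma$-smooth in the dual norm (Kakade et al., 2009, Theorem 6).

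**Proof of Proposition 1.** (1) The inner product $\langle\xi-\xi',\theta-\theta'\rangle$ is at least $\mu\|\theta-\theta'\|^2$ by strong convexity of $w$, and at least $L^{-1}\|\xi-\xi'\|_*^2$ by strong convexity of $w^*$. Apply the reverse triangle inequality.

(2) Every pair satisfies $\|\xi\|_*=\phi'(\|\theta\|)$ and $\langle\xi,\theta\rangle=\|\xi\|_*\|\theta\|$. Bounding the two cross terms by products of norms gives
$$\langle\xi-\xi',\theta-\theta'\rangle\ge(\|\xi\|_*-\|\xi'\|_*)(\|\theta\|-\|\theta'\|).\tag{4}$$
This is Browder's classical inequality for duality maps (see Strawther and Gudder, 1975). Both parts of Condition 2 follow from $\mu\le\phi''\le L$.

(3) Let $H$ be the Hessian at a point where $w$ is twice differentiable, which exists by Alexandrov's theorem. Then $\mu\|h\|_p^2\le h^\top Hh\le L\|h\|_p^2$. Summing over coordinate vectors gives $\mu d\le\operatorname{tr}H\le Ld$. Averaging over sign vectors gives $\mu d^{2/p}\le\operatorname{tr}H\le Ld^{2/p}$. Comparing these bounds proves the claim. ∎

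As in Telgarsky (2013) and Ji and Telgarsky (2021), we track the smoothed margin $\Gamma=-\log\mathcal L$. Write $\Gamma_t=\Gamma(\theta_t)$ and $K=\operatorname{conv}\{z_1,\dots,z_n\}$.

**Lemma 1.** The function $\Gamma$ is concave, $\Gamma(0)=0$, $\nabla\Gamma(\theta)\in K$, and $m(\theta)\ge\Gamma(\theta)-\log n$. In the setting of Section 4, $\nabla\Gamma$ is $D^2$-Lipschitz from $\|\cdot\|_\circ$ to its dual.

**Proof.** Give $z_i$ probability proportional to $e^{-\langle z_i,\theta\rangle}$. The mean is $\nabla\Gamma(\theta)$ and the covariance is $-\nabla^2\Gamma(\theta)$. This gives concavity, membership in $K$, and $|h^\top\nabla^2\Gamma h'|\le D^2\|h\|_\circ\|h'\|_\circ$. The bound on $m$ follows from $\mathcal L\ge e^{-m}/n$. ∎

The next lemma is the source of the sharp constant. Combining the two parts of Condition 2 by the triangle inequality would give it with $4\sqrt\kappa$ in place of $2(1+\sqrt\kappa)$, and would recover only the fraction $1/\sqrt\kappa$. The gain comes from a cross term that is at most one, as in the inequality of Buzano (1974). The parametrization of Minty (1962) lets us use this without differentiability.

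**Lemma 2 (Radial Inequality).** Assume Condition 2. Let $\lambda=(\mu L)^{1/4}$ and $F(\theta,\xi)=\lambda\|\theta\|+\lambda^{-1}\|\xi\|_*$. For any two pairs,
$$\big(F(\theta,\xi)-F(\theta',\xi')\big)^2\le2(1+\sqrt\kappa)\,\langle\xi-\xi',\theta-\theta'\rangle.$$

**Proof.** *Step 1: parametrization.* Let $J$ be the Euclidean proximal map of $w$. It is Lipschitz, and it is the gradient of $(w+\frac12\|\cdot\|_2^2)^*$. The pairs are exactly the points $(J(x),x-J(x))$ with $x\in\mathbb R^d$. Define the Lipschitz functions
$$R(x)=\|J(x)\|,\qquad N(x)=\|x-J(x)\|_*,\qquad\tilde F=\lambda R+\lambda^{-1}N.$$
By Rademacher's theorem, $J$, $R$ and $N$ are differentiable almost everywhere. The Jacobian $P$ of $J$ is symmetric almost everywhere, being a distributional Hessian.

Fix a point $x$ with these properties. Apply Condition 2 at $x+\tau h$ and $x$, divide by $\tau^2$, and let $\tau\to0$. For every $h$, this gives
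$$\mu\langle\nabla R,h\rangle^2\le Q(h),\qquad\langle\nabla N,h\rangle^2\le L\,Q(h),\qquad Q(h):=\langle h-Ph,Ph\rangle.\tag{5}$$

*Step 2: the pointwise bound.* Choose $a,b$ with $\|a\|_*\le1$ and $\|b\|\le1$ such that $\langle a,J(x)\rangle=R(x)$ and $\langle b,x-J(x)\rangle=N(x)$. The function $R-\langle a,J\rangle$ is nonnegative and vanishes at $x$, so $\nabla R=Pa$. Likewise $\nabla N=(I-P)b$.

Use coordinates in an orthonormal eigenbasis of $P$, with eigenvalues $\pi_j$. Then $Q(h)=\sum_jk_jh_j^2$, where $k_j=\pi_j(1-\pi_j)\ge0$ by (5).

If $k_j=0$, then (5) gives $\pi_ja_j=(1-\pi_j)b_j=0$. Since $\pi_j\in\{0,1\}$, it follows that $a_jb_j=0$. For the remaining indices, put
$$f_j=\frac{\pi_ja_j}{\sqrt{k_j}},\qquad g_j=\frac{(1-\pi_j)b_j}{\sqrt{k_j}}.$$
Taking $h_j=f_j/\sqrt{k_j}$ and then $h_j=g_j/\sqrt{k_j}$ in (5) gives $\|f\|_2^2\le1/\mu$ and $\|g\|_2^2\le L$. Moreover,
$$\langle f,g\rangle=\sum_{j:\,k_j>0}a_jb_j=\langle a,b\rangle\le1.$$
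Therefore
$$\|\lambda f+\lambda^{-1}g\|_2^2\le\frac{\lambda^2}\mu+\frac L{\lambda^2}+2=2(1+\sqrt\kappa)=:C.$$
Since $\langle\nabla\tilde F,h\rangle=\sum_{j:\,k_j>0}(\lambda f_j+\lambda^{-1}g_j)\sqrt{k_j}\,h_j$, Cauchy–Schwarz gives $\langle\nabla\tilde F,h\rangle^2\le C\,Q(h)$.

*Step 3: integration.* Fix $h$. By Fubini's theorem, for almost every $x$, Step 2 applies at $x+\tau h$ for almost every $\tau\in[0,1]$. For such $x$, put $v(\tau)=P(x+\tau h)h$ and $\bar v=\int_0^1v\,d\tau=J(x+h)-J(x)$. Cauchy–Schwarz, followed by Jensen's inequality for the concave function $v\mapsto\langle h-v,v\rangle$, gives
$$\big(\tilde F(x+h)-\tilde F(x)\big)^2\le C\int_0^1\langle h-v(\tau),v(\tau)\rangle\,d\tau\le C\langle h-\bar v,\bar v\rangle.$$
The two outer expressions are continuous in $x$, so the inequality between them holds for all $x$. This is the claim. ∎

We now apply this along a trajectory. The same lemma serves all the algorithms.

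**Lemma 3.** Let $(\theta_s,\xi_s)$ be pairs starting at $(0,0)$, with $\xi_{s+1}-\xi_s=\alpha_sg_s$, where $\alpha_s>0$ and $g_s\in K$. Put
$$e_s=\langle g_s,\theta_{s+1}-\theta_s\rangle,\qquad E_t=\sum_{s<t}e_s,\qquad S_t=\sum_{s<t}\alpha_s.$$
Then $e_s\ge0$ and $\|\xi_t\|_*\ge\gamma S_t$. Under Condition 2(a), $S_tE_t\ge\mu\|\theta_t\|^2$. Under Condition 2, for $t\ge1$ we have $\theta_t\ne0$ and
$$E_t\ge\frac{\gamma^2S_t}L,\qquad E_t\ge c_\kappa\gamma\|\theta_t\|.\tag{6}$$

**Proof.** We have $\alpha_se_s=\langle\xi_{s+1}-\xi_s,\theta_{s+1}-\theta_s\rangle\ge0$. As in the perceptron argument of Novikoff (1962), $\|\xi_t\|_*\ge\langle\xi_t,u_\star\rangle\ge\gamma S_t$.

Suppose a real sequence satisfies $f_0=0$ and $(f_{s+1}-f_s)^2\le C\alpha_se_s$. Then
$$f_t^2\le C\Big(\sum_{s<t}\sqrt{\alpha_se_s}\Big)^2\le CS_tE_t.$$
Taking $f_s=\|\theta_s\|$ gives the claim under Condition 2(a). Taking $f_s=\|\xi_s\|_*$ gives $\gamma^2S_t^2\le LS_tE_t$. Taking $f_s=F(\theta_s,\xi_s)$ and using Lemma 2 gives
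$$2(1+\sqrt\kappa)S_tE_t\ge F(\theta_t,\xi_t)^2\ge4\|\theta_t\|\,\|\xi_t\|_*\ge4\gamma S_t\|\theta_t\|.$$
Finally, $L\|\theta_t\|\ge\|\xi_t\|_*>0$. ∎

## Appendix B. Proofs in Section 3

BPPA fits Lemma 3 with $\alpha_s=2\eta_se^{-\Gamma_{s+1}}$ and $g_s=\nabla\Gamma(\theta_{s+1})$. By concavity,
$$\Gamma_{s+1}-\Gamma_s\ge e_s\ge0,\qquad\text{so}\qquad\Gamma_t\ge E_t.\tag{7}$$
Lemma 1 also gives the following implication, for $c,G>0$:
$$\Gamma_t\ge c\|\theta_t\|\ \text{ and }\ \Gamma_t\ge G\ge\log n\quad\Longrightarrow\quad\gamma_t\ge\Big(1-\frac{\log n}G\Big)c.\tag{8}$$
Indeed, $\Gamma_t>0$ forces $\theta_t\ne0$, and $m(\theta_t)\ge\Gamma_t-\log n\ge(1-\log n/G)\Gamma_t$.

**Proof of Theorem 1-(1).** Since $\Gamma_s$ is nondecreasing, $S_t\ge2\eta te^{-\Gamma_t}$. By (6) and (7), $\Gamma_t\ge\rho te^{-\Gamma_t}$. Hence $\Gamma_t\ge W(\rho t)$, and
$$\mathcal L(\theta_t)\le e^{-W(\rho t)}=\frac{W(\rho t)}{\rho t}.$$

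Under Condition 1, strong convexity of $w^*$ gives $e_s\ge\alpha_s\|g_s\|_*^2/L\ge\rho e^{-\Gamma_{s+1}}$. Put $Y=e^{\Gamma_s}\ge1$ and $\delta=e^{\Gamma_{s+1}}-Y\ge0$. By (7),
$$\rho\le(Y+\delta)\log(1+\delta/Y)\le\delta\big(1+\log(1+\delta)\big).$$
Considering the cases $\delta\ge\rho$ and $\delta<\rho$ gives $\delta\ge\rho/(1+\log(1+\rho))$. Summing over $s<t$ proves the second bound. ∎

**Proof of Theorem 1-(2).** By (6) and (7), $\Gamma_t\ge c_\kappa\gamma\|\theta_t\|$. Apply (8) with $G=W(\rho t)$. The stated threshold on $t$ is equivalent to $W(\rho t)\ge\epsilon^{-1}\log n$. ∎

**Proof of Corollary 1.** The iterates exist because $w$ grows superlinearly. Let $\psi(x)=x^{1/(p-1)}$, which is increasing and concave. Pairs satisfy $\|\theta\|=\psi(\|\xi\|_*)$, and (4) holds by the same proof.

Let $\nu$ be the piecewise linear function on $[0,S_t]$ with $\nu(S_s)=\|\xi_s\|_*$. Lemma 3 gives $\nu(\tau)\ge\gamma\tau$, so $\psi'(\nu(\tau))\le\psi'(\gamma\tau)$. Using (7), (4) and $\dot\nu^2\ge2\gamma\dot\nu-\gamma^2$, we obtain
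$$\begin{aligned}\Gamma_t\ge E_t&\ge\int_0^{S_t}\psi'(\nu)\,\dot\nu^2\,d\tau\ge2\gamma\|\theta_t\|-\gamma^2\int_0^{S_t}\psi'(\gamma\tau)\,d\tau\\&=2\gamma\|\theta_t\|-\gamma\psi(\gamma S_t)\ge\gamma\|\theta_t\|.\end{aligned}$$
Also $\|\theta_t\|^{p-1}\ge\gamma S_t\ge2\gamma\eta te^{-\Gamma_t}$. Hence $\Gamma_t^{p-1}e^{\Gamma_t}\ge2\gamma^p\eta t$, and the threshold on $t$ ensures $\Gamma_t\ge\epsilon^{-1}\log n$. Apply (8) with $G=\Gamma_t$. Every limit point of $\theta_t/\|\theta_t\|$ then has margin $\gamma$, which proves the last claim. ∎

**Proof of Theorem 2.** *The norm.* Choose $\omega\in[0,\pi/4)$ with $\cos2\omega=1/\sqrt\kappa$. Put $v_\pm=(\cos\omega,\pm\sin\omega,0)$ and
$$\|\theta\|=\max\big\{\|\theta\|_2,\ \sqrt\kappa\,|\langle v_+,\theta\rangle|\big\}.$$
Since $\|\theta\|_2\le\|\theta\|\le\sqrt\kappa\|\theta\|_2$, Condition 1 holds with $\mu=1/\kappa$ and $L=1$. Direct computation gives
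$$\|v_-\|=1,\qquad\sqrt\kappa\cos\omega\ge1,\qquad\frac1{\sqrt\kappa\cos\omega}=c_\kappa\cos\omega.\tag{9}$$

*The data.* We repeat one sample, a device used by Ji and Telgarsky (2021) for their lower bound on gradient descent. Put $\delta=1/\log n$ and
$$z_1=\dots=z_{n-1}=(1,0,\delta),\qquad z_n=(1,0,-1).$$
Then $\gamma\ge m(v_-)=\cos\omega$. Moreover, $\Gamma(a,b,q)=a+h(q)$, where
$$h(q)=-\log\Big(\frac{n-1}ne^{-\delta q}+\frac1ne^q\Big).$$
The function $h$ is strictly concave, and $h(0)=0$. Its maximizer is $\log((n-1)\delta)/(1+\delta)=r_n>0$.

*The trajectory.* Since $\xi_t=\theta_t$, we have $\theta_t=(S_t,0,q_t)$ with $q_0=0$ and $q_{t+1}=q_t+\alpha_th'(q_{t+1})$. If $q_t\le r_n<q_{t+1}$, then $h'(q_{t+1})<0$, which contradicts the recursion. Thus $q_t$ stays in $[0,r_n]$ and is nondecreasing.

By Theorem 1, $S_t=\Gamma_t-h(q_t)\ge W(\rho t)-h(r_n)$. In the other direction,
$$e^{S_{t+1}}-e^{S_t}\le\alpha_te^{S_{t+1}}=2\eta e^{-h(q_{t+1})}\le2\eta.$$
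Hence $S_t\sim\log t$. If $q_\infty=\lim q_t$ were smaller than $r_n$, we would have $q_t\ge h'(q_\infty)S_t\to\infty$. So $q_t\to r_n$.

*The margin.* We have $m(\theta_t)=S_t-q_t$ and, by (9), $\|\theta_t\|=\sqrt\kappa\cos\omega\;S_t\,(1+O(S_t^{-2}))$. Therefore
$$\gamma_t=\Big(1-\frac{r_n+o(1)}{\log t}\Big)c_\kappa\cos\omega.$$
Theorem 1 now forces $\gamma\le\cos\omega$. Hence $\gamma=\cos\omega$, which completes the proof. ∎

**Proof of Theorem 3.** Put $A=\sum_{s<t}\beta_s$ and $x=\bar\beta\Gamma_t/A$. Here $\alpha_s=2\beta_se^{-(\Gamma_{s+1}-\Gamma_s)}$. By Jensen's inequality and (7),
$$S_t\ge2A\exp\Big(-\frac1A\sum_{s<t}\beta_s(\Gamma_{s+1}-\Gamma_s)\Big)\ge2Ae^{-x}.$$
Since $\Gamma_t\ge\gamma^2S_t/L$, we get $xe^x\ge2\bar\beta\gamma^2/L$, that is, $\Gamma_t\ge G_t$. The margin bound follows from (6), (7) and (8). ∎

**Proof of Theorem 4.** Since $\theta_{s+1}\in\partial w^*(\xi_{s+1})$, and $\Gamma$ is concave with $\Gamma(0)=0$, for $s<t$ we have
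$$w^*(\xi_{s+1})-w^*(\xi_s)\le\alpha_s\langle\nabla\Gamma(\theta_{s+1}),\theta_{s+1}\rangle\le\alpha_s\Gamma_{s+1}\le\alpha_s\Gamma_t.$$
Summing, and using $w^*(0)=0$ and the growth bound, gives
$$S_t\Gamma_t\ge w^*(\xi_t)\ge\sup_{r\ge0}\Big(r\langle\xi_t,u_\star\rangle-\frac L2r^2\Big)\ge\frac{\gamma^2S_t^2}{2L}.$$
Thus $\Gamma_t\ge\gamma^2S_t/(2L)$. Together with $S_t\ge2\eta te^{-\Gamma_t}$, this yields $\Gamma_t\ge W(\rho t/2)$.

Lemma 3 and (7) also give $\Gamma_t\ge\mu\|\theta_t\|^2/S_t$. Multiplying this by $\Gamma_t\ge\gamma^2S_t/(2L)$ gives $\Gamma_t\ge\gamma\|\theta_t\|/\sqrt{2\kappa}$. Apply (8). ∎

## Appendix C. Proofs in Section 4

The scheme (3) fits Lemma 3 with $g_t=\nabla\Gamma(\vartheta^{k_t-1})$. MD is the case $k_t=1$ and $\alpha_t=2\eta_te^{-\Gamma_t}$. Write $\beta_t=B\alpha_t$, which agrees with the notation of Theorem 6.

**Lemma 4.** The scheme (3) satisfies $\Gamma_{t+1}-\Gamma_t\ge e_t-\frac12\beta_t^{2k_t}$. For MD, moreover,
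$$(1-\beta_t/2)\,e_t\le\Gamma_{t+1}-\Gamma_t\le e_t\le\beta_t.$$

**Proof.** Write $k=k_t$. The map $\nabla w^*$ is $1/\sigma$-Lipschitz, so $\|\vartheta^1-\vartheta^0\|_\circ\le\alpha_tD/\sigma=\beta_t/D$. By Lemma 1 and induction, $\|\vartheta^k-\vartheta^{k-1}\|_\circ\le\beta_t^k/D$. Concavity and smoothness at $\vartheta^{k-1}$ give
$$\begin{aligned}\Gamma_t&\le\Gamma(\vartheta^{k-1})+\langle g_t,\theta_t-\vartheta^{k-1}\rangle,\\ \Gamma_{t+1}&\ge\Gamma(\vartheta^{k-1})+\langle g_t,\theta_{t+1}-\vartheta^{k-1}\rangle-\tfrac12D^2\|\vartheta^k-\vartheta^{k-1}\|_\circ^2.\end{aligned}$$
Subtracting proves the first claim.

For $k=1$, strong convexity gives $\sigma\|\theta_{t+1}-\theta_t\|_\circ^2\le\alpha_te_t$, so the quadratic term is at most $\beta_te_t/2$. Concavity gives $\Gamma_{t+1}-\Gamma_t\le e_t$. Finally, $e_t\le D\|\theta_{t+1}-\theta_t\|_\circ\le\beta_t$. ∎

Under Condition 2, for $\epsilon\in[0,1]$ we have
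$$\Gamma_t\ge E_t-C\ \text{ and }\ \epsilon E_t\ge C+\log n\quad\Longrightarrow\quad\gamma_t\ge(1-\epsilon)c_\kappa\gamma.\tag{10}$$
Indeed, Lemma 1 gives $m(\theta_t)\ge(1-\epsilon)E_t$, and (6) applies.

**Proof of Theorem 5.** The stepsize bound gives $\beta_s\le e^{-\Gamma_s}$. By Lemma 4 and induction, $\Gamma_s$ is nondecreasing and $\beta_s\le1$. Put $\delta_s=\Gamma_{s+1}-\Gamma_s$, so that $e_s/2\le\delta_s\le e_s\le1$. Since $x\le2(1-e^{-x})$ on $[0,1]$,
$$e_s-\delta_s\le\tfrac12\beta_se_s\le e^{-\Gamma_s}\delta_s\le2\big(e^{-\Gamma_s}-e^{-\Gamma_{s+1}}\big).$$
Summing gives $E_t-2\le\Gamma_t\le E_t$.

Hence $S_t\ge2\eta te^{-E_t}$, and (6) yields $E_t\ge W(\rho t)$. Part (1) follows from $\Gamma_t\ge W(\rho t)-2$. Part (2) follows from (10) with $C=2$.

For tightness, take the norm and DGF from the proof of Theorem 2, with the single sample $z=(1,0,0)$. Every iterate is a positive multiple of $z$. By (9), $\gamma_t=c_\kappa\cos\omega=c_\kappa m(v_-)\le c_\kappa\gamma$. ∎

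**Proof of Theorem 6-(1).** Lemma 4 gives $\Gamma_t\ge E_t-\frac12\sum_{s<t}\beta_s^2$, and (6) gives $E_t\ge\frac{\gamma^2}{LB}\sum_{s<t}\beta_s$. Apply (10). ∎

**Proof of Theorem 6-(2).** We separate the growth of $\theta_t$ from the change in $\theta_t/t$, in the spirit of the excessive gap technique of Nesterov (2005). Here $\alpha_t=\alpha=\sigma/D^2$. For $t\ge1$, put
$$v_t=\frac{\theta_t}{\alpha t},\qquad\bar g_t=\frac{\xi_t}{\alpha t},\qquad w_t=w(v_t),\qquad\Phi_t=\frac{\Gamma_t}\alpha-\langle g_t,v_t\rangle.$$
By homogeneity, $\bar g_t\in\partial w(v_t)$. Thus $\langle\bar g_t,v_t\rangle=2w_t$ and $\|v_t\|=\|\bar g_t\|_*\ge\gamma$. The update reads $g_t=(t+1)\bar g_{t+1}-t\bar g_t$.

Let $\Delta=v_{t+1}-v_t$. Since $\theta_{t+1}-\alpha v_{t+1}=\theta_t+\alpha t\Delta$, concavity at $\theta_{t+1}$ and smoothness at $\theta_t$ give
$$\Gamma_{t+1}-\alpha\langle g_{t+1},v_{t+1}\rangle\ge\Gamma(\theta_t+\alpha t\Delta)\ge\Gamma_t+\alpha t\langle g_t,\Delta\rangle-\tfrac12D^2\alpha^2t^2\|\Delta\|_\circ^2.$$
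Dividing by $\alpha$, we obtain
$$\Phi_{t+1}-\Phi_t\ge\langle g_t,v_t+t\Delta\rangle-\tfrac12\sigma t^2\|\Delta\|_\circ^2.\tag{11}$$

By strong convexity, both
$$\delta^+=w_{t+1}-w_t-\langle\bar g_t,\Delta\rangle\qquad\text{and}\qquad\delta^-=w_t-w_{t+1}+\langle\bar g_{t+1},\Delta\rangle$$
are at least $\frac\sigma2\|\Delta\|_\circ^2$. Expanding $g_t$ gives
$$\begin{aligned}\langle g_t,v_t+t\Delta\rangle&=(t+1)\langle\bar g_{t+1},v_{t+1}+(t-1)\Delta\rangle-t\langle\bar g_t,v_t+t\Delta\rangle\\&=(2t+1)w_{t+1}-(2t-1)w_t+(t^2-1)\delta^-+t^2\delta^+.\end{aligned}$$
The term $t^2\delta^+$ absorbs the last term of (11). Also $\Phi_1\ge0$, by concavity and $\Gamma(0)=0$. Telescoping therefore yields
$$\Phi_t\ge(2t-1)w_t-w_1.\tag{12}$$

We bound the three terms of (12). Since $\langle g_t,\theta_t\rangle\ge m(\theta_t)$, Lemma 1 gives
$$\alpha\Phi_t\le(1-1/t)\,m(\theta_t)+\log n.$$
Next,
$$\alpha(2t-1)w_t\ge\alpha(t-1)\|v_t\|^2\ge(1-1/t)\,\gamma\|\theta_t\|.$$
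Finally, $\sigma\|v_1\|_\circ^2\le\langle\bar g_1,v_1\rangle=2w_1\le D\|v_1\|_\circ$. Hence $2w_1\le D^2/\sigma$, that is, $\alpha w_1\le1/2$.

Substituting into (12) gives
$$(1-1/t)\,\|\theta_t\|\,(\gamma-\gamma_t)\le\log n+\tfrac12.$$
The claim follows from $\|\theta_t\|\ge\alpha t\gamma$. ∎

**Proof of Proposition 2.** Here $\beta_s=1/2$, so $\beta_s^{2k_s}\le(s+2)^{-2}$. Lemma 4 gives $\Gamma_t\ge E_t-1/2$, and (6) gives $E_t\ge\gamma^2t/(2LB)$. Apply (10) with $C=1/2$. ∎
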